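# The optimal number of separation queries for intersecting many convex sets in high dimension, with an application to approximate subgradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider $m$ convex sets in $\mathbb R^k$, each given by its own separation oracle. Their intersection contains a ball of known radius $r$, centered within a known distance $R$ of the origin. With $\kappa=R/r$, the classical relaxation method finds a common point in $O(m\kappa^2)$ queries. We give a randomized method that finds a point within distance $r$ of every set in $O(\kappa^2+m\kappa^{2/3})$ expected queries, and an exact common point in $O(\kappa^2+m\min\{(\kappa\log(2km\kappa))^{2/3},\kappa^2\})$. Both bounds are optimal up to absolute constants when $k$ exceeds a fixed polynomial in $m\kappa$. In that regime, the deterministic complexities of the two tasks are $\kappa^2+m\kappa$, up to a factor $\log^{3/2}m$, and $\Theta(m\kappa^2)$. For convex minimization over a bounded set with functional constraints satisfying a known error bound, we reach accuracy $\varepsilon$ with constant probability using $O(\varepsilon^{-2}+m\varepsilon^{-2/3})$ evaluations. The subgradient tolerances may be any fixed fraction, below one, of the constraint violation.

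**Keywords:** convex feasibility; separation oracle; approximate subgradient; oracle complexity

**Mathematics Subject Classification:** 65K05, 68Q25, 90C25, 90C60

## 1. Introduction

Let $\phi,g_1,\dots,g_m:\mathbb R^k\to\mathbb R$ be convex functions and let $X_0\subset\mathbb R^k$ be a simple compact convex set. Our starting point is the problem

$$
\text{minimize }\phi(x)\quad\text{subject to }x\in X:=\{x\in X_0: g_i(x)\le0,\ i=1,\dots,m\},\tag{1.1}
$$

where $X\neq\emptyset$ and each constraint belongs to a different agent. We write $\phi^*$ for the optimal value and $g_i^+=\max\{g_i,0\}$.

Pioon, Petrot and Nimana [1] alternate a proximal gradient step with an average of Polyak steps [2] on the constraints. They use $\epsilon$-subgradients because exact ones may be expensive. They prove convergence for summable tolerances under the error bound

$$
\operatorname{dist}^2(x,X)\le\frac cm\sum_{i=1}^m g_i^+(x)^2\qquad(x\in X_0),\tag{1.2}
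$$

and leave the best choice of tolerances open. Their rate corresponds to at least order $m\varepsilon^{-2}$ constraint evaluations for accuracy $\varepsilon$. Methods that sample constraints [3–5] have cheaper iterations, but their bounds grow with $c$. For 1-Lipschitz constraints, $c\ge m$ as soon as some point of $X_0$ violates exactly one of them. Adaptive sampling of constraints is studied in [6].

This raises two questions: how crude may the subgradients be, and how often must each constraint be consulted? The largest tolerance that always retains directional information at $v$ is the violation $g_i^+(v)$ itself. At that tolerance, a nonzero approximate subgradient is merely the normal of a separating hyperplane (Section 2). We are thus led to the following problem.

> Closed convex sets $K_1,\dots,K_m\subset\mathbb R^k$ are given by separate separation oracles. Their intersection contains a ball $\mathbb B(x^\circ,r)$ with $\|x^\circ\|\le R$, where $r\le R$ are known. How many queries are needed to find a common point?

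We call such an instance *admissible* and put $\kappa=R/r$. A point within distance $\eta$ of every $K_i$ is an *$\eta$-solution*.

The relaxation, or perceptron, method [7–9] uses $O(m\kappa^2)$ queries. Cutting-plane methods [10] use $O(mk\log(2\kappa))$. We know of no earlier improvement on $m\kappa^2$ for general separation oracles that avoids polynomial dependence on $k$. Gauge reformulations [11] turn sets into functions, but they need a point well inside each set.

More is known when function values and subgradients are available. For minimizing the maximum of $m$ Lipschitz convex functions, Carmon, Jambulapati, Jin and Sidford [12] proved a lower bound of order $\varepsilon^{-2}+m\varepsilon^{-2/3}$. Asi et al. [13] attained it up to polylogarithmic factors with a randomized method. These algorithms sample from a softmax of the function values, which a separation oracle does not supply.

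Our main result shows that values are unnecessary, and determines the randomized complexity up to absolute constants.

**Theorem 1.1.** *There is an absolute constant $C$ with the following property. Let $m\ge2$, $\kappa\ge16$ and $k\ge C(m\kappa)^{10}$. The least worst-case expected number of queries of a method that is correct on all admissible instances is as follows.*

| Task | Randomized | Deterministic |
|---|---|---|
| $r$-solution | $\Theta(\kappa^2+m\kappa^{2/3})$ | $\Omega(\kappa^2+m\kappa)$ and $O(\kappa^2+m\kappa\log^{3/2}m)$ |
| common point | $\Theta(\kappa^2+m\min\{(\kappa\log k)^{2/3},\kappa^2\})$ | $\Theta(m\kappa^2)$ |

*In each upper bound, the expected number of queries that return a hyperplane is $O(\kappa^2)$, independently of $m$.*

Theorem 4.7 transfers the upper bounds to (1.1), under an error bound implied by (1.2) and with relative tolerances. For the maximum of Lipschitz convex functions, it removes the logarithmic factors of [13]. It also lowers the deterministic cost $O(m\varepsilon^{-2})$ of the subgradient method to $O(\varepsilon^{-2}+m\varepsilon^{-1}\log^{3/2}m)$.

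The main idea is to replace the missing value of a constraint by a vector that we call its *debt*. The debt measures the difference between an average of points accepted by the agent and the corresponding average of common iterates. Debts determine the sampling probabilities, and agents repay them by slightly shifting later queries.

Several ingredients have known origins. Reweighting constraints goes back to [14, 15]. Treating a large violation as progress in a second potential is the width reduction of [16]. The deterministic method uses Rademacher–Menshov chaining, in a way related to the multiscale proximal centers of [17]. The lower bounds adapt constructions from [10, 12, 18].

Section 2 collects preliminaries, and Section 3 states the algorithms and assumptions. Section 4 proves the upper bounds, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Preliminaries

Norms are Euclidean, $\mathbb B(x,r)$ is a closed ball, and $P_C$ is the projection onto $C$. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

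An *oracle* for a convex set $K$ is a fixed Borel map that, given $v\in\mathbb R^k$, either *accepts* $v$ or *cuts* it by returning a unit vector $d$. It accepts only points of $K$. It is a *separation oracle* if it accepts every point of $K$ and each cut satisfies $\langle d,y-v\rangle\le0$ for all $y\in K$.

If $g$ is convex and $g(v)>0$, then $d\in\partial_\epsilon g^+(v)$ means that

$$
\langle d,y-v\rangle\le g^+(y)-g(v)+\epsilon\qquad(y\in\mathbb R^k).\tag{2.1}
$$

For $\epsilon\le g(v)$, any such nonzero $d$ separates $v$ from $\{g\le0\}$. For $\epsilon>g(v)$, every sufficiently short vector satisfies (2.1), provided $\{g\le0\}$ is nonempty and bounded.

We repeatedly use the identity

$$
\|(1-\omega)z+\omega u-x\|^2=(1-\omega)\|z-x\|^2+\omega\|u-x\|^2-\omega(1-\omega)\|u-z\|^2.\tag{2.2}
$$

The deterministic method also needs a standard smoothness estimate.

**Proposition 2.1.** *Let $m\ge2$ and $q=2\log_2m$. For $D=(D_1,\dots,D_m)\in(\mathbb R^k)^m$, put $\Psi(D)=(\sum_i\|D_i\|^q)^{2/q}$ and $\Lambda=\frac12\nabla\Psi(D)$. Then $(\sum_i\|\Lambda_i\|)^2\le2\Psi(D)$, and for every $E$,*

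$$
\Psi(D+E)\le\Psi(D)+2\sum_i\langle\Lambda_i,E_i\rangle+2q\max_i\|E_i\|^2.
$$

*Proof.* Put $S=\sum_i\|D_i\|^q$. For $D\ne0$ we have $\Lambda_i=S^{2/q-1}\|D_i\|^{q-2}D_i$, and this extends continuously by $0$ at the origin. Hölder's inequality and $m^{2/q}=2$ give the first claim. Away from the origin, the second derivative of $\Psi$ along $E$ is at most

$$
2(q-1)S^{2/q-1}\sum_i\|D_i\|^{q-2}\|E_i\|^2\le2(q-1)\Psi(E)\le4q\max_i\|E_i\|^2.
$$

Integrating twice gives the second claim. ∎

## 3. Algorithms and assumptions

The algorithms need slightly less than admissibility.

**Assumption 3.1.** *Oracles for convex sets $K_1,\dots,K_m$ and numbers $0<r\le R$ are given. There is a point $x^\circ$ with $\|x^\circ\|\le R$ such that every cut $d$ at a point $v$ satisfies $\langle d,v-x^\circ\rangle\ge r$.*

Admissible instances satisfy this assumption: take $y=x^\circ+rd$ in the separation inequality.

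The relaxation method cycles through the oracles from $z=0$ and replaces $z$ by $z-rd$ after each cut. Under Assumption 3.1, each cut lowers $\|z-x^\circ\|^2$ by at least $r^2$. It therefore finds a common point within $\kappa^2$ cuts and $m(\kappa^2+1)$ queries.

Both algorithms use a local version of this method.

> **Routine $\operatorname{Fix}(i,z,s)$**, for $\|s\|\le r/2$. Set $u=z$. While oracle $i$ cuts $u+s$ with a vector $d$, replace $u$ by $u-\frac r2d$. Return $u$.

On return, $u+s\in K_i$. For a target accuracy $0<\eta\le r$, we write $\ell=\log(er/\eta)\ge1$.

---

**Algorithm 1: Randomized debt method.**

**Initialization:** Put

$$
\mu=\Big(\frac{R^2r}{\ell}\Big)^{1/3},\qquad \theta=\frac r{20\mu},\qquad \beta=\frac{\log(2m)}{4\mu},
$$

$$
\sigma=\min\Big\{\frac r{16},\frac\mu{\sqrt{2m}}\Big\},\qquad p=\frac{\sigma^2}{\mu^2},\qquad T=\lceil\ell(1+1/\theta)\rceil.
$$

Set $z=0$, $t=0$ and $D_1=\dots=D_m=0$.

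**Iterative Step:** While $t<T$, let

$$
s_i=-P_{\mathbb B(0,r/2)}(D_i),\qquad b_i=\|D_i+s_i\|,\qquad \nu_i=\frac{e^{\beta b_i}}{\sum_je^{\beta b_j}}.
$$

With probability $1-p$, perform a *sampled step*: draw $i\sim\nu$ and replace $z$ by $\frac12(z+\operatorname{Fix}(i,z,s_i))$.

Otherwise perform a *full round*. Compute $u_i=\operatorname{Fix}(i,z,s_i)$ and $\delta_i=\|u_i-z\|$ for every $i$, and apply the first case that holds.

- **(a)** If some $\delta_i>\mu$, replace $z$ by $\frac12(z+u_i)$ for the first such $i$.
- **(b)** If $\sum_i\nu_i\delta_i^2>\sigma^2$, change nothing.
- **(c)** Otherwise record $x_t=z$ and $y_{t,i}=u_i+s_i$. Replace each $D_i$ by $(1+\theta)(D_i+y_{t,i}-x_t)$, and increase $t$ by one.

**Output:** The averages $\bar x$ of the $x_t$ and $\bar y_i$ of the $y_{t,i}$, with weights proportional to $w_t=(1+\theta)^{-t}$, $0\le t<T$.

---

**Remark 3.2.** Agent $i$ can store its own debt $D_i$, and the calls in a full round can run in parallel. The shifts $s_i$ and the probabilities $\nu_i$ change only in case (c).

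---

**Algorithm 2: Deterministic debt method** ($m\ge2$).

**Initialization:** Take $q$ and $\Psi$ from Proposition 2.1. Let $H$ be the least integer satisfying

$$
H\ge7,\qquad 2^H\ge2(m+1),\qquad 2^H(H+2)\sqrt q\ge72\kappa.
$$

Put $\omega=H/(H+1)$, $\alpha=1/(8q(H+2)^2)$ and $T=\lceil8\kappa(H+2)\sqrt q\rceil$. Set $z=0$ and $D=0$. Add an agent $0$ that accepts every point.

**Iterative Step:** For $t=0,\dots,T-1$, compute

$$
(\Lambda_1,\dots,\Lambda_m)=\tfrac12\nabla\Psi(D),\qquad \Lambda_0=-\sum_{i=1}^m\Lambda_i,\qquad A=\sum_{i=0}^m\|\Lambda_i\|.
$$

Choose positive integers $M_0,\dots,M_m$ with sum $2^H$ and $M_iA\ge2^{H-1}\|\Lambda_i\|$. Form a list that contains agent $i$ exactly $M_i$ times. Define *blocks* recursively.

- A block of level $0$, or *visit*, takes the next agent $i$ on the list. From its input $z$ it computes $u=\operatorname{Fix}(i,z,0)$ and outputs $\frac12(z+u)-\alpha\Lambda_i/M_i$.
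- A block of level $j\ge1$ passes its input $z$ through two successive blocks of level $j-1$, obtaining $z''$. It outputs $z+\omega(z''-z)$.

Replace $z$ by the output of one block of level $H$. Let $y_{t,i}$ be the mean of the points $u$ computed in the visits to agent $i$. For $i\ge1$, replace $D_i$ by $D_i+y_{t,i}-y_{t,0}$.

**Output:** $\bar x=\frac1T\sum_ty_{t,0}$ and $\bar y_i=\frac1T\sum_ty_{t,i}$.

---

The integers $M_i$ exist because $2^{H-1}\ge m+1$. For problem (1.1) we use the following conditions.

**Assumption 3.3.** *Constants $R,L,G,\gamma>0$ and $\vartheta\in[0,1)$ are known such that:*

*(i) $X_0\subset\mathbb B(0,R)$. On $\mathbb B(0,3R)$, the function $\phi$ is $L$-Lipschitz and each $g_i$ is $G$-Lipschitz.*

*(ii) $\operatorname{dist}(x,X)\le\gamma\max_ig_i^+(x)$ for all $x\in X_0$.*

*(iii) We can evaluate $P_{X_0}$, $\phi$, the $g_i$, and a fixed selection of $\partial\phi$. At a point $v$ with $g_i(v)>0$, agent $i$ supplies a fixed element of $\partial_\epsilon g_i^+(v)$ with $\epsilon=\vartheta g_i(v)$.*

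Finite convex functions are Lipschitz on bounded sets, so (i) only names constants. Condition (ii) follows from (1.2) with $\gamma=\sqrt c$.

## 4. Convergence results

We first bound the progress of the local routine and the size of the debts. We then count queries, and finally return to (1.1).

### 4.1. Technical lemmas

**Lemma 4.1.** *Under Assumption 3.1, the call $u=\operatorname{Fix}(i,z,s)$ terminates. If it receives $n$ cuts, then*

$$
\Big\|\frac{z+u}2-x^\circ\Big\|^2\le\|z-x^\circ\|^2-\frac{nr^2}8-\frac14\|u-z\|^2.
$$

*Proof.* A cut $d$ at $u+s$ satisfies $\langle d,u-x^\circ\rangle\ge r-\|s\|\ge r/2$. Hence

$$
\|u-\tfrac r2d-x^\circ\|^2\le\|u-x^\circ\|^2-r^2/4.\tag{4.1}
$$

So the routine stops, and its output satisfies $\|u-x^\circ\|^2\le\|z-x^\circ\|^2-nr^2/4$. Now apply (2.2) with $\omega=1/2$. ∎

The next lemma is the central estimate. The test in case (b) controls a second moment, which allows $\beta\mu$ to be of order $\log m$. As a result, the bound on the debts contains no logarithm.

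**Lemma 4.2.** *Throughout Algorithm 1, $\Phi:=\sum_ie^{\beta b_i}\le2m$. Consequently $b_i\le4\mu$ and $\nu_i\ge1/(2m)$ for all $i$.*

*Proof.* Initially $\Phi=m$. Suppose the bound holds before an occurrence of case (c), and mark the new values with a prime. Since $b_i\le4\mu$ and $\delta_i\le\mu$,

$$
\|D_i'\|\le(1+\theta)(b_i+\delta_i)\le b_i+\delta_i+r/4.\tag{4.2}
$$

Because $b_i'=\max\{\|D_i'\|-r/2,0\}$, we get $b_i'\le\max\{b_i+\delta_i-r/4,0\}$.

The choice of parameters gives

$$
\beta\sigma e^{\beta\mu}\le\frac{\beta\mu\,e^{\beta\mu}}{\sqrt{2m}}\le\frac{e^{2\beta\mu}}{\sqrt{2m}}=1.
$$

In case (c) we have $\sum_i\nu_i\delta_i^2\le\sigma^2$, and so $\sum_i\nu_i\delta_i\le\sigma$. Taylor's formula yields

$$
\sum_i\nu_ie^{\beta\delta_i}\le1+\beta\sigma+\tfrac12\beta^2\sigma^2e^{\beta\mu}\le1+2\beta\sigma\le e^{\beta r/8}.
$$

Put $\chi=e^{-\beta r/8}$. Since $e^{\beta(b_i+\delta_i)}\ge1$,

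$$
e^{\beta b_i'}\le\max\{1,\chi^2e^{\beta(b_i+\delta_i)}\}\le\chi^2e^{\beta(b_i+\delta_i)}+1-\chi^2.
$$

Summing over $i$ gives $\Phi'\le\chi\Phi+m(1-\chi^2)\le m(2-(1-\chi)^2)\le2m$. ∎

**Lemma 4.3.** *Whenever Algorithm 1 stops, $\bar y_i\in K_i$ and $\|\bar y_i-\bar x\|\le\eta$ for all $i$. This holds even if the point $x^\circ$ of Assumption 3.1 does not exist.*

*Proof.* Each $y_{t,i}$ was accepted, so $\bar y_i\in K_i$ by convexity. By induction, the final debt satisfies

$$
w_TD_i=\sum_{t<T}w_t(y_{t,i}-x_t).
$$

Lemma 4.2 does not use $x^\circ$, and (4.2) gives $\|D_i\|\le5\mu(1+\theta)$. We also have $\sum_{t<T}w_t=(1-w_T)(1+\theta)/\theta$. Since $\log(1+\theta)\ge\theta/(1+\theta)$, we get $w_T\le e^{-\ell}=\eta/(er)$. Therefore

$$
\|\bar y_i-\bar x\|\le5\mu\theta\,\frac{w_T}{1-w_T}=\frac r4\,\frac{w_T}{1-w_T}\le\eta.\qquad∎
$$

### 4.2. Termination and number of queries

Write $\mathcal N(\ell)=\kappa^2+m\min\{(\kappa\ell)^{2/3},\kappa^2\}$.

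**Theorem 4.4.** *Let Assumption 3.1 hold and let $0<\eta\le r$. If $\ell\le\kappa^2$, then Algorithm 1 stops almost surely and returns an $\eta$-solution. In expectation it uses at most $32\kappa^2$ cuts, at most $34(\kappa\ell)^{2/3}$ full rounds, and $O(\mathcal N(\ell))$ queries.*

For $\ell>\kappa^2$, the relaxation method already uses $O(\kappa^2)$ cuts and $O(\mathcal N(\ell))$ queries.

*Proof.* The state before iteration $j$ determines the displacement $\delta_{j,i}$ and the number of cuts $n_{j,i}$ of $\operatorname{Fix}(i,z,s_i)$, whether or not that call is made. Put

$$
V_j=\sum_i\nu_i\delta_{j,i}^2,\qquad U_j=\sum_i\nu_in_{j,i},
$$

and set both to zero after termination.

By Lemma 4.1, $\|z-x^\circ\|^2$ never increases. Since $p\le1/(2m)\le1/2$, its conditional expected decrease in iteration $j$ is at least $V_j/8+r^2U_j/16$. Its initial value is at most $R^2$, so

$$
\mathbb E\sum_jV_j\le8R^2,\qquad \mathbb E\sum_jU_j\le16\kappa^2.\tag{4.3}
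$$

*Cuts.* By Lemma 4.2, the conditional expected number of cuts in iteration $j$ is at most

$$
U_j+p\sum_in_{j,i}\le(1+2mp)U_j\le2U_j.
$$

The expected total is therefore at most $32\kappa^2$.

*Full rounds.* Case (a) occurs at most $4R^2/\mu^2$ times, by Lemma 4.1. Case (b) has conditional probability at most $pV_j/\sigma^2=V_j/\mu^2$ in iteration $j$. By (4.3), it occurs at most $8R^2/\mu^2$ times in expectation. Case (c) occurs at most $T$ times. Moreover,

$$
R^2/\mu^2=(\kappa\ell)^{2/3},\qquad T\le1+\ell+20(\kappa\ell)^{2/3}\le22(\kappa\ell)^{2/3},
$$

where the last step uses $1\le\ell\le\kappa^2$. The expected number $F$ of full rounds thus satisfies $F\le34R^2/\mu^2$.

*Acceptances.* Whether an iteration takes place is decided before its coin is tossed. Hence the expected number of iterations is $F/p<\infty$. Each call of the routine ends with exactly one acceptance, and $1/p=\max\{256\mu^2/r^2,2m\}$. The expected number of acceptances is at most

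$$
F/p+mF=O\big(\kappa^2+m(\kappa\ell)^{2/3}\big).
$$

Correctness follows from Lemma 4.3. ∎

The mild dependence on $\eta$ lets us reach the intersection exactly.

**Theorem 4.5.** *For admissible instances in any dimension, a randomized method returns a point of $\bigcap_iK_i$ almost surely. In expectation it uses $O(\kappa^2)$ cuts and $O(\mathcal N(\log(2km\kappa)))$ queries.*

*Proof.* Put $a=r/(2\sqrt k)$ and $\zeta=a/(2k(m+4\kappa^2))$.

We first find an interior point of each set. Start with $u=0$ and treat $i=1,\dots,m$ in turn, without resetting $u$. Query oracle $i$ at $u+\xi$, where $\xi$ is drawn afresh each time, uniformly from $[-a,a]^k$. After a cut $d$, replace $u$ by $u-\frac r2d$ and repeat. After an acceptance, put $v_i=u+\xi$. Since $\|\xi\|\le r/2$, inequality (4.1) applies. There are at most $4\kappa^2$ cuts in total, and $\|v_i\|\le3R$.

Call a query $v$ to oracle $i$ *shallow* if $v\in K_i$ but changing some coordinate of $v$ by $\pm\zeta$ leaves $K_i$. A line meets $K_i$ in an interval. Hence, given the past, each coordinate and sign contributes probability at most $\zeta/(2a)$. A union bound over at most $m+4\kappa^2$ queries shows that none is shallow with probability at least $1/2$. In that event, convexity gives $\mathbb B(v_i,\zeta/\sqrt k)\subset K_i$ for every $i$.

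Let $\lambda=1/(6\kappa)$. The translated sets $K_i+\lambda v_i$ all contain $\mathbb B(x^\circ,r/2)$. Using Theorem 4.4 or the relaxation method, find an $\eta$-solution $x$ for these sets, with $\eta=\lambda\zeta/\sqrt k$. Then $x=y_i+\lambda v_i+f_i$ with $y_i\in K_i$ and $\|f_i\|\le\eta$. If no query was shallow,

$$
\frac x{1+\lambda}=\frac{y_i+\lambda(v_i+f_i/\lambda)}{1+\lambda}\in K_i\qquad\text{for all }i.
$$

Submit this point to each oracle, and restart the whole procedure at the first cut. The expected number of attempts is at most two. Since $r/\eta=24\kappa k^2(m+4\kappa^2)$, the stated bounds follow. ∎

**Theorem 4.6.** *Under Assumption 3.1 with $m\ge2$, Algorithm 2 returns points $\bar y_i\in K_i$ with $\|\bar y_i-\bar x\|\le r$. It uses at most $64\kappa^2$ cuts and $O(\kappa^2+m\kappa\log^{3/2}m)$ queries.*

*Proof.* Fix an iteration. The *gain* of a block is the decrease of $\|\cdot-x^\circ\|^2$ from its input to its output.

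Consider a visit with $n$ cuts, and put $\lambda=\Lambda_i/M_i$. By Lemma 4.1 and the inequality $\alpha\langle\lambda,u-z\rangle\le\frac18\|u-z\|^2+2\alpha^2\|\lambda\|^2$, its gain is at least

$$
\frac{nr^2}8+\frac18\big(\|u-z\|^2+\alpha^2\|\lambda\|^2\big)+2\alpha\langle\lambda,u-x^\circ\rangle-4\alpha^2\|\lambda\|^2.
$$

By (2.2), a block of positive level whose two halves have gains $\Gamma_1,\Gamma_2$ has gain

$$
\omega\Big(\Gamma_1+\Gamma_2+\frac{\|z''-z\|^2}{H+1}\Big).
$$

Put $E_i=y_{t,i}-y_{t,0}$ and

$$
W=\sum_{\text{visits}}\big(\|u-z\|^2+\alpha^2\|\lambda\|^2\big)+\sum_{\text{blocks of level}\ \ge1}\|z''-z\|^2.
$$

Since $\sum_{i=0}^m\Lambda_i=0$, we have $\sum_{\text{visits}}\langle\lambda,u-x^\circ\rangle=\sum_{i\ge1}\langle\Lambda_i,E_i\rangle$. Proposition 2.1 gives $A^2\le8\Psi(D)$, and so

$$
\sum_{\text{visits}}\|\lambda\|^2\le2^{1-H}A^2\le16\cdot2^{-H}\Psi(D).
$$

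Let $\Gamma$ be the gain of the whole iteration and $n_t$ its number of cuts. When the recursion is unrolled, every visit has coefficient exactly $\omega^H$. Each term $\|z''-z\|^2/(H+1)$ has coefficient at least $\omega^H$. As $H\ge7$, we obtain

$$
\omega^{-H}\Gamma\ge\frac{n_tr^2}8+\frac W{H+1}+2\alpha\sum_{i\ge1}\langle\Lambda_i,E_i\rangle-64\alpha^22^{-H}\Psi(D).\tag{4.4}
$$

Next we bound $E_i$. The input of a visit differs from the input of the iteration by the displacements of at most one earlier block of each level $0,\dots,H-1$. The displacement of a visit is $\frac12(u-z)-\alpha\lambda$. Hence each computed point $u$ differs from the input of the iteration by a sum of at most $H+2$ vectors, whose squared norms add up to at most $W$. By the Cauchy–Schwarz inequality and averaging,

$$
\|E_i\|^2\le4(H+2)W,\qquad\text{so}\qquad 2\alpha q\max_i\|E_i\|^2\le\frac W{H+2}.
$$

Combining this with (4.4) and Proposition 2.1, we find that

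$$
\mathcal E=\alpha\Psi(D)+\omega^{-H}\|z-x^\circ\|^2+\frac{r^2}8\,(\text{number of cuts so far})
$$

grows by a factor of at most $1+64\alpha2^{-H}$ per iteration. Initially $\mathcal E\le eR^2$. Since $T\le9\kappa(H+2)\sqrt q$, the choice of $H$ gives $64\alpha T\le2^H$. Thus $\mathcal E\le e^2R^2<8R^2$ throughout.

This proves the bound on cuts, and also

$$
\|\bar y_i-\bar x\|=\|D_i\|/T\le R\sqrt{8/\alpha}\,/\,T\le r.
$$

Convexity gives $\bar y_i\in K_i$.

There are at most $2^HT\le9\kappa2^H(H+2)\sqrt q$ acceptances. If $H-1$ violates one of the first two conditions defining $H$, then $2^H=O(m)$, and this number is $O(m\kappa\log^{3/2}m)$. Otherwise $H-1$ violates the third condition, and the number is $O(\kappa^2)$. ∎

### 4.3. Rate analysis for the constrained problem

**Theorem 4.7.** *Let Assumption 3.3 hold, let $0<\varepsilon\le LR$, and put*

$$
B=4L\Big(1+\frac{2\gamma G}{1-\vartheta}\Big),\qquad\bar\kappa=\frac{BR}\varepsilon.
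$$

*A point $x\in X_0$ with $|\phi(x)-\phi^*|\le\varepsilon$ and $\operatorname{dist}(x,X)\le\varepsilon/L$ can be found in either of the following ways.*

*(i) With probability at least $1-\delta$, for any $\delta\in(0,1)$, using $O(\bar\kappa^2\log(2/\delta))$ subgradients and $O((\bar\kappa^2+m\bar\kappa^{2/3})\log(2/\delta))$ evaluations.*

*(ii) Deterministically, using $O(\bar\kappa^2)$ subgradients and $O(\bar\kappa^2+m\bar\kappa\log^{3/2}(2m))$ evaluations.*

*An evaluation computes $\phi$, $P_{X_0}$ or a single $g_i$ at one point. Subgradients are those of Assumption 3.3(iii).*

*Proof.* For $t\in\mathbb R$ and $0<r\le R/2$, consider the $m+2$ sets

$$
\Big\{g_i\le\frac{Gr}{1-\vartheta}\Big\}\ \ (1\le i\le m),\qquad\{\phi\le t+Lr\},\qquad\{\operatorname{dist}(\cdot,X_0)\le r\}.
$$

Their oracles accept the members of the sets. At any other point $v$ they return, after normalization, the approximate subgradient of $g_i^+$, the subgradient of $\phi$, or $v-P_{X_0}(v)$, respectively. A run is aborted if this vector is zero.

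Suppose $t\ge\phi^*$, and let $x^*$ solve (1.1). For a cut $d$ from constraint $i$ and any $y\in\mathbb B(x^*,r)$, inequality (2.1) gives

$$
\langle d,y-v\rangle\le Gr-(1-\vartheta)g_i(v)<0.
$$

The other two oracles also strictly separate $v$ from this ball. So no cut is zero, and Assumption 3.1 holds with $x^\circ=x^*$.

For any $t$, let $\bar x$ be an $r$-solution and put $\hat x=P_{X_0}(\bar x)$. Then $\hat x$ is within $3r$ of all the sets. Hence $\phi(\hat x)\le t+4Lr$ and $g_i(\hat x)\le4Gr/(1-\vartheta)$. For the function $\psi=\phi+2L\operatorname{dist}(\cdot,X)$, the error bound gives

$$
\psi(\hat x)\le t+Br.\tag{4.5}
$$

On $X_0$ we have $\phi\ge\phi^*-L\operatorname{dist}(\cdot,X)$. It therefore suffices to find $x\in X_0$ with $\psi(x)\le\phi^*+\varepsilon$.

We maintain $x\in X_0$ and numbers $l,\Delta$ with $l\le\phi^*$ and $\psi(x)\le l+\Delta$. Start from any $x\in X_0$, with $l=\phi(x)-2LR$ and $\Delta=6LR$. While $\Delta>\varepsilon$, seek an $r$-solution for $t=l+\Delta/3$ and $r=\Delta/(3B)$. If one is found, replace $x$ by $\hat x$; otherwise replace $l$ by $t$. In both cases replace $\Delta$ by $2\Delta/3$.

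By (4.5), the invariant is preserved unless a search fails although $t\ge\phi^*$. At the $j$th stage counted from the end, $R/r\le3\bar\kappa(2/3)^{j-1}$.

For (ii), run Algorithm 2, abort it if it exceeds its bound on cuts, and check directly whether $\|\bar y_i-\bar x\|\le r$ for all $i$. This search succeeds whenever $t\ge\phi^*$. The costs of the stages sum geometrically.

For (i), run Algorithm 1 with $\eta=r$. Abort it if its cuts or its queries exceed four times their bounds in Theorem 4.4. Every completed run is correct by Lemma 4.3. If $t\ge\phi^*$, a run completes with probability at least $1/2$, by Markov's inequality. Allow $j+\lceil\log_2(1/\delta)\rceil$ independent runs at the $j$th stage from the end. The total failure probability is at most $\delta$, and the cost bounds follow from $\sum_jj(2/3)^{2j/3}<\infty$. ∎

**Remark 4.8.** Let $f_1,\dots,f_m$ be convex and 1-Lipschitz on $\mathbb R^k$, shifted so that $\max_if_i(0)=0$. To minimize their maximum over the unit ball, take $X_0=\mathbb B(0,1)\times[-1,1]$, $\phi(x,s)=s$ and $g_i(x,s)=f_i(x)-s$. The error bound holds with $\gamma=1$. Part (i) gives $O(\varepsilon^{-2}+m\varepsilon^{-2/3})$ queries at constant success probability, which is the order of the lower bound in [12].

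## 5. Worst-case examples

All instances in this section are admissible. They are built from orthonormal vectors $a_1,\dots,a_N$. We write

$$
\rho=R/\sqrt N,\qquad x^\circ=\rho\sum_ja_j,\qquad[v]_j=\langle a_j,v\rangle,\qquad[v]_0=\rho.
$$

**Theorem 5.1.** *There is an absolute constant $C_0$ with the following property. Let $\kappa\ge16$, $0<\eta\le r$ and $k\ge C_0\kappa^2(R/\eta)^2\log(m\kappa)$. Suppose a randomized method makes at most $Q$ queries, receives at most $Q'$ cuts, and returns an $\eta$-solution with probability at least $1/2$ on every admissible instance. Then*

$$
Q>\frac m{16}\Big\lfloor\min\Big\{\Big(\frac{\kappa\ell}{16}\Big)^{2/3},\frac{\kappa^2}{16}\Big\}\Big\rfloor,\qquad Q'\ge\Big\lfloor\frac{\kappa^2}{16}\Big\rfloor.
$$

*Proof.* We use a random instance, so we may fix the coins of the method. Let $N\ge1$ be the first integer part above, and suppose $Q\le mN/16$.

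*The instance.* Choose $N$ disjoint blocks of $b=\lfloor k/N\rfloor$ coordinates. Let $a_j$ be supported on block $j$, with independent uniform entries $\pm b^{-1/2}$. Choose owners $i_1,\dots,i_N$ independently and uniformly from $\{1,\dots,m\}$. Put $\tau=2r/\rho\le1/2$ and

$$
H_j=\{v:[v]_j\ge(1-\tau)[v]_{j-1}-2\eta\},\qquad K_i=\mathbb B(0,2R)\cap\bigcap_{j:\,i_j=i}H_j.
$$

Each inequality has slack at least $2r$ at $x^\circ$ and a normal of length at most $2$. Hence $\mathbb B(x^\circ,r)\subset K_i$. Outside $\mathbb B(0,2R)$, oracle $i$ returns $v/\|v\|$. Inside, it returns the unit normal of its violated half-space of least index, if there is one.

*Solutions must correlate with $a_N$.* An $\eta$-solution $x$ satisfies $\|x\|\le3R$ and $[x]_j\ge(1-\tau)[x]_{j-1}-4\eta$. Since $\tau N=2N^{3/2}/\kappa\le\ell/8$,

$$
[x]_N\ge(1-\tau)^N\rho-4\eta N\ge e^{-\ell/4}\rho-4\eta N.
$$

Using $e^{3\ell/4}\ge\frac34e\ell$, we also have

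$$
5\eta N=\tfrac52e^{1-\ell}\rho\tau N\le\tfrac5{16}\ell e^{1-\ell}\rho<e^{-\ell/4}\rho.
$$

Thus every $\eta$-solution has $[x]_N>\eta$.

*A simulation.* Keep a counter $J$, initially $0$. When oracle $i$ is queried, first increase $J$ by one if $J<N$ and $i=i_{J+1}$. Then answer as though only $H_1,\dots,H_J$ were present.

Call the simulated run *bad* if some query or output $v$ with $\|v\|\le3R$, issued when the counter is $J$, has $|[v]_j|>\eta$ for some $j>J$. Until the counter reaches $j$, the run does not depend on $a_j$. Hoeffding's inequality states that

$$
\mathbb P(|\langle a_j,v\rangle|>\eta)\le2\exp\big(-b\eta^2/(2\|v\|^2)\big)
$$

for fixed $v\ne0$. The run is therefore bad with probability at most $2(Q+1)N\exp(-b\eta^2/(18R^2))$. This is at most $1/8$ if $C_0$ is large enough.

In a run that is not bad, a query in $\mathbb B(0,2R)$ issued at counter $J$ lies in $H_j$ for all $j\ge J+2$. The half-space $H_{J+1}$ matters only if its owner is queried, and then the simulation includes it. So the real and simulated runs coincide, and the output can be correct only if the counter reaches $N$.

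*The counter is slow.* Stage $j$ consists of the queries issued at counter $j-1$. Condition on all random data except $i_j$. The queries of stage $j$ then follow a fixed sequence until one of them goes to $i_j$. Hence the stage is completed within $m/8$ queries with probability at most $1/8$.

If the counter reaches $N$ within $mN/16$ queries, at least $N/2$ stages are this short. By Markov's inequality, that has probability at most $1/4$. The success probability is at most $3/8$, a contradiction.

*The number of cuts.* Now take $N=\lfloor\kappa^2/16\rfloor$, so that $\rho\ge4r$. Let $H_j=\{v:[v]_j\ge\rho-r\}$, and give all these half-spaces to every agent. An $\eta$-solution has $[x]_N\ge2r>\eta$. Let the simulation increase its counter at every query, and stop it at $J=N$. It is again bad with probability at most $1/8$.

If it is not bad, each query in $\mathbb B(0,2R)$ issued at counter $J<N$ violates $H_{J+1}$, so the simulated answers are the real ones. Each of the first $N$ queries is cut, and an output made after fewer than $N$ queries is wrong. Hence $Q'\ge N$. ∎

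**Theorem 5.2.** *Let $m\ge2$, $\kappa\ge16$ and $k\ge m\kappa^2$. In the worst case over admissible instances, a deterministic method needs*

*(i) more than $(m-1)\lfloor\kappa^2/16\rfloor$ queries to find a common point;*

*(ii) more than $\lfloor m/2\rfloor\lfloor\kappa/6\rfloor$ queries to find an $r$-solution.*

*Proof.* Suppose a method stays within the stated budget. Divide its queries into $N$ consecutive stages of equal length, padding the run if necessary. After stage $j$, choose a unit vector $a_j$ orthogonal to all queries so far and to $a_1,\dots,a_{j-1}$. Choose $a_N$ orthogonal to the output $x$ as well. The dimension is large enough for these choices. A query $v$ of stage $j$ then has $[v]_{j'}=0$ for all $j'\ge j$, and $[x]_N=0$.

(i) Take $N=\lfloor\kappa^2/16\rfloor$ and stages of length $m-1$. Give the half-space $H_j=\{v:[v]_j\ge\frac12[v]_{j-1}\}$ to an agent not queried in stage $j$. Since $\rho\ge4r$, it contains $\mathbb B(x^\circ,r)$. Each oracle returns its violated half-space of least index.

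A query of stage $j$ lies in every $H_{j'}$ with $j'>j$, and it is not addressed to the owner of $H_j$. It can therefore be answered from data fixed before that stage. Every common point $y$ has $[y]_N\ge2^{-N}\rho>0$, so $x$ is not one.

(ii) Take $N=\lfloor\kappa/6\rfloor$ and stages of length $\lfloor m/2\rfloor$. Let $S_i$ be the set of stages in which agent $i$ is not queried, and put

$$
G_i(v)=\Big(\sum_{j\in S_i}([v]_{j-1}-[v]_j)^2\Big)^{1/2},\qquad K_i=\{G_i\le2r\}.
$$

The function $G_i$ is convex and 2-Lipschitz, and it vanishes at $x^\circ$. So $\mathbb B(x^\circ,r)\subset K_i$. Cuts are normalized gradients of $G_i$.

At a query to agent $i$ in stage $j$, term $j$ is absent, and all later terms vanish together with their gradients. Again the answer depends only on earlier data.

Since $[x]_0=\rho$ and $[x]_N=0$, the $N$ squared differences at $x$ sum to at least $\rho^2/N=R^2/N^2$. Each stage belongs to at least half of the sets $S_i$. Hence $G_i(x)\ge R/(\sqrt2N)>4r$ for some $i$, and $x$ is not an $r$-solution. ∎

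*Proof of Theorem 1.1.* The upper bounds come from Theorem 4.4 with $\eta=r$, Theorems 4.5 and 4.6, and the relaxation method. Here $\log(2km\kappa)=O(\log k)$.

A correct method, stopped after twice its worst-case expected cost, succeeds with probability at least $1/2$. Theorem 5.1 with $\eta=r$ therefore gives $\Omega(\kappa^2+m\kappa^{2/3})$ for $r$-solutions.

For common points, apply Theorem 5.1 with $\eta=rk^{-1/4}$, so that $\ell\ge\frac14\log k$. Its dimension condition becomes $\sqrt k\ge C_0\kappa^4\log(m\kappa)$, which holds when $C$ is large enough. Theorem 5.2 supplies the remaining deterministic lower bounds. ∎

## 6. Conclusions

In high dimension, we determined the randomized separation complexity of intersecting $m$ convex sets up to absolute constants, for both approximate and exact feasibility. The relaxation method is optimal among deterministic methods for the exact task. Randomization reduces the term $m\kappa^2$ to $\kappa^2+m(\kappa\log k)^{2/3}$ whenever the latter is smaller. For problem (1.1) with a known error bound, the resulting rates hold with tolerances equal to any fixed fraction, below one, of the violation.

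Two questions remain open here. The deterministic bounds for $r$-solutions differ by a factor of at most $\log^{3/2}m$. Our lower bounds also do not cover low dimensions, where cutting-plane methods become competitive.
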